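# THE LIMITS OF STEPWISE VARIABLE SELECTION FOR GAUSSIAN INDEX MODELS

Claude

*Autonomous unpublished manuscript*

## Abstract

Correlation pursuit and related methods select variables in an index model by sweeping through the $p$ predictors and retaining a few of them. In this article, the sample size required by the best procedure of this kind is determined up to a constant factor. A stepwise procedure may use any statistics and unlimited computation. It scans the predictors in a fixed order and retains one per sweep, and its number of sweeps times its working memory is at most $p^{2/5}$. The link is fixed but arbitrary, and the predictors are Gaussian with an unknown correlation matrix of condition number at most $\kappa$. At most $s\le p^{1/6}$ predictors are relevant, each with coefficients no smaller in norm than a small multiple of $s^{-1/2}$. For large $s$ and all but finitely many $\kappa$, the minimax sample size for exact selection is either infinite or of order $s^k\log p$, where $k$ is given by a geometric formula in the link and $\kappa$. The lower bound uses no complexity conjecture or oracle model, and a new procedure attains it. Unrestricted procedures need only $O(s\log p)$ observations. The exponent can jump at critical levels of collinearity: for one binary link it is 2 when $\kappa<2$ and 4 when $\kappa>2$.

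**Keywords:** variable selection; stepwise regression; sliced inverse regression; generative exponent; communication complexity

## 1. Introduction

When predictors greatly outnumber observations, examining them one at a time is often the only convenient way to search among them. Many statistics have been proposed to drive such a search. Much less is known about what the best possible choice could achieve.

We study this question in the sufficient dimension reduction model of Li (1991). Let $Y\in\mathbb R$ and $X\sim N(0,\Sigma)$ in $\mathbb R^p$, and suppose that
$$Y\perp X\mid Z,\qquad Z=B'X\sim N(0,I_K).\tag{1}$$
The joint law of $(Z,Y)$ is called the *link*. It is fixed throughout, and so is $K$. Write $\beta^j$ for row $j$ of $B$. The goal is to recover $\mathscr T=\{j:\beta^j\ne0\}$, a set of size at most $s$, from $n$ independent observations.

Zhong, Zhang, Zhu and Liu (2012) introduced correlation pursuit (COP) for this purpose. Each step involves only the selected predictors and one candidate, so no $p\times p$ matrix is formed. Their consistency theory requires $p=o(n^{1/2})$ and the coverage condition that $\operatorname{var}\{E(Z\mid Y)\}$ is nonsingular. Jiang and Liu (2014) and Yu, Dong and Zhu (2016) added second inverse moments, and Azadkia and Chatterjee (2021) used a nonparametric measure of conditional dependence. Each of these analyses assumes that its own statistic can detect the missing variables. Jiang and Liu also gave a two-variable example in which neither variable is detectable alone. When first inverse moments are informative, sample sizes of order $s\log p$ are known to suffice for several selection and estimation problems (Neykov, Lin and Liu 2016; Lin, Zhao and Liu 2019).

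A separate literature classifies links by their first informative inverse moment. This is the generative exponent of Damian et al. (2024). Its versions for several indices condition on directions already found (Damian, Lee and Bruna 2025; Diakonikolas et al. 2025; Latourelle-Vigeant and Misiakiewicz 2026). The closest sparse result is that of Chen et al. (2026): for $K=1$, $\Sigma=I$ and generative exponent $k$, the index can be estimated from $s^k$ observations up to logarithmic factors, with a matching statistical query bound. Vural and Erdogdu (2024) treat sparse multi-index models under correlational queries. Such lower bounds concern adversarially perturbed expectations, and do not directly apply to a procedure that sees the data.

In this article, we take the way COP accesses the data as the definition of a stepwise procedure and determine the minimax sample size over that class. Every link has critical condition numbers $1=\kappa_0\le\kappa_1\le\cdots$, which take finitely many values. Under the sparsity, signal and cost restrictions of Theorem 3.3, the answer is
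$$n\asymp s^k\log p\qquad\text{when }\kappa_{k-1}<\kappa<\kappa_k .$$
If $\kappa$ exceeds all the critical numbers, no sample size suffices. To our knowledge, neither this unconditional characterization nor the dependence of the exponent on a bounded condition number was known. As a special case, stepwise procedures need $s^2\log p$ observations for sparse phase retrieval in this regime.

The lower bound adapts the rectangle and entropy arguments developed for set disjointness (Babai, Frankl and Simon 1986; Razborov 1992; Bar-Yossef et al. 2004) and their use for data streams (Alon, Matias and Szegedy 1999). Related ideas have been applied to planted problems by Rashtchian et al. (2021), and to streams of observations by Steinhardt and Duchi (2015) and Dudeja and Hsu (2024). Here the stream consists of predictors.

Section 2 defines stepwise procedures, the critical numbers and a new algorithm. Section 3 states the theorems, and Section 4 covers implementation. Examples and remarks follow in Sections 5 and 6. The proofs are in the Appendix.

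## 2. Stepwise Procedures for Variable Selection

### 2.1. The class of procedures

Let $\mathbf y,\mathbf x_1,\dots,\mathbf x_p\in\mathbb R^n$ be the columns of the data.

**Definition 2.1.** A *stepwise procedure* with $R$ sweeps, $M\ge\log_2p$ bits and window $w$ has an $M$-bit register and a *pool* of predictors, initially empty. It has permanent access to $\mathbf y$, a random seed, the indices and exact columns of the pool, and the final register of every completed sweep.

In a sweep, $j$ runs from 1 to $p$. At step $j$, the register is overwritten by a measurable function of its contents, the permanent items, $j$, and the columns $\mathbf x_i$ with $j-w<i\le j$. After the sweep, one predictor, chosen as a function of the permanent items, joins the pool. The output is a subset of the final pool. The *cost* is $wRM$.

The usual case is $w=1$. An addition step of COP is one sweep, in which the register holds the best index so far and its statistic at finite precision. Deletion is a computation within the pool. The other stepwise methods cited above fit the definition in the same way. So does marginal screening followed by an exhaustive search of the survivors. The register may also accumulate summaries of all the columns it passes.

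### 2.2. Orders and critical condition numbers

For a subspace $V\subset\mathbb R^K$, let $Z_V$ be the projection of $Z$ on $V$. Our only assumption on the link is that none of its directions is redundant, so that $B$ spans the central subspace.

**Condition 1 (Minimality).** There is no unit vector $u$ for which $u'Z$ is independent of $(Y,Z_{u^\perp})$.

Let $\mathrm{He}_i$ be the monic Hermite polynomial of degree $i$. For nonzero $u\perp V$, define the *order*
$$\operatorname{ord}(u\mid V)=\min\big\{i\ge1:\ E[\mathrm{He}_i(u'Z/|u|)\mid Y,Z_V]\not\equiv0\big\},$$
where $|\cdot|$ is the Euclidean norm. This is the generative exponent of the single direction $u$ when $Z_V$ is observed. Since the normal law is determined by its moments, the order is infinite exactly when $u'Z$ is independent of $(Y,Z_V)$.

A *frame* of $V^\perp$ is a finite family of nonzero vectors $f_a$ spanning $V^\perp$. Its condition number is that of $\sum_af_af_a'$ on $V^\perp$. For $k\ge0$, put
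$$\kappa_k=\inf\big\{\operatorname{cond}(f_a):\ V\subsetneq\mathbb R^K,\ (f_a)\text{ a frame of }V^\perp,\ \operatorname{ord}(f_a\mid V)>k\text{ for all }a\big\},\tag{2}$$
with $\inf\emptyset=\infty$. Define $\kappa_\infty$ by requiring all orders to be infinite.

The reason for this definition is that a single predictor sees $Z$ only along $\operatorname{cov}(Z,X_j)$. Over $j\in\mathscr T$, these vectors form a frame whose condition number is at most that of $\Sigma$. Greater collinearity gives them more room to concentrate on uninformative directions.

**Proposition 2.1.** *The sequence $\kappa_k$ is nondecreasing, $\kappa_0=1$, and $\kappa_k=\kappa_\infty$ for all large $k$. Every finite infimum in (2) is attained.*

### 2.3. Hermite pursuit

Write $X_a=a'X$, $\langle a,c\rangle=a'\Sigma c$ and $\|a\|^2=\langle a,a\rangle$. Orthogonality and distance in $\mathbb R^p$ refer to this inner product. Let $e_j$ be the coordinate vectors, and let $P$ project on $\mathscr S=\operatorname{span}(B)$. We identify $\mathscr S$ isometrically with $\mathbb R^K$.

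The Wick products are defined by $H(\emptyset)=1$ and
$$H(a_1,\dots,a_m,a)=X_aH(a_1,\dots,a_m)-\sum_{i=1}^m\langle a,a_i\rangle H(a_{-i}),\tag{3}$$
where $a_{-i}$ omits $a_i$. We use the following standard properties (Janson 1997, Chapters 3 and 4). The products are symmetric and multilinear, and they factorize over mutually orthogonal groups of arguments. For unit $u$, $H(u,\dots,u)=\mathrm{He}_m(X_u)$. Also $EH^2\le m!\prod\|a_i\|^2$, and conditioning on $Z$ replaces each $a_i$ by $Pa_i$.

Enumerate the rationals as $t_1,t_2,\dots$, and define the sliced moments
$$T_h(a_1,\dots,a_m)=E[1\{Y\le t_h\}H(a_1,\dots,a_m)].$$
By (1),
$$T_h(a_1,\dots,a_m)=T_h(Pa_1,\dots,Pa_m),\qquad|T_h(a_1,\dots,a_m)|\le\sqrt{m!}\prod_i\|Pa_i\|.\tag{4}$$
On $\mathscr S$, these forms depend only on the link. Now transform the response to
$$\Psi_h(a_1,\dots,a_m)=1\{Y\le t_h\}H(a_1,\dots,a_m)-\sum_iT_h(a_{-i})X_{a_i}.$$
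By (3), its population least squares coefficient $\theta$ on $X$ satisfies
$$\langle\theta,a\rangle=T_h(a_1,\dots,a_m,a)\quad\text{for all }a.\tag{5}$$
Hence $\theta\in\mathscr S$ exactly, whatever the vectors $a_i$ are. In particular, $\theta$ is supported on $\mathscr T$. The algorithm looks for vectors $a_i$ that make $\theta$ point in a new direction.

The observations are split into a bounded number of equal batches, and each successive layer of estimates uses a fresh batch. Expectations are estimated by *clipped means*, that is, averages after truncation to $[-1/\tau,1/\tau]$. Inner products are estimated after scaling both vectors to Euclidean length one. Substitution then gives $\hat H$, $\hat T_h$ and $\hat\Psi_h$ in turn. Put $\sigma=s^{-(k-1)/2}$. The tuning constants are specified in Section 4.

**The Hermite Pursuit (HP) Algorithm**

1. Start with an empty list of directions $\hat v_1,\dots,\hat v_d$, so $d=0$. Below, $\mathbf v$ denotes any sequence of at most $L$ members of the list, possibly empty.
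2. Repeat the following at most $L$ times.
   - *The screening step.* Let $\tilde e_j=e_j-\sum_l\hat\gamma_{jl}\hat v_l$, where $\hat\gamma_{jl}$ estimates $\langle e_j,\hat v_l\rangle$. A candidate consists of $h\le L$, a sequence $\mathbf v$, and indices $j_1,\dots,j_i$ in a common window, with $1\le i\le k$. For $w=1$ the indices coincide. Keep the candidate if
   $$|\hat T_h(\tilde e_{j_1},\dots,\tilde e_{j_i},\mathbf v)|\ge\lambda s^{-i/2}.$$
   - *The regression step.* For each kept candidate, let $\hat\Psi=\hat\Psi_h(\tilde e_{j_1},\dots,\tilde e_{j_{i-1}},\mathbf v)$. From $\theta^0=0$, perform $\lceil\kappa^4\log(2\kappa/\epsilon)\rceil$ iterations. Each adds to coordinate $j$ the clipped mean of $\kappa^{-1}X_j(\hat\Psi-X_{\theta^t})$, rounds to a multiple of $\tau$, and keeps the $\lceil(1+\kappa^4)s\rceil$ coordinates of largest magnitude. Call the result $\hat\theta$.
   - *The acceptance step.* Form $\hat\theta^\perp=\hat\theta-\sum_l\hat c_l\hat v_l$, where $\hat c_l$ estimates $\langle\hat\theta,\hat v_l\rangle$. Take the first candidate with $|\hat\theta^\perp|\ge\lambda(|\hat\theta|+\sigma)$, divide $\hat\theta^\perp$ by an estimate of $\|\hat\theta^\perp\|$, and append it to the list. If there is none, leave the loop.
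3. With $\tau'$ in place of $\tau$, form all responses $\hat\Psi_h(\mathbf v)$, $h\le L$, and truncate them at $\pm1/\tau'$. Let $\mathrm{RSS}(\mathscr A)$ be their total mean squared residual after least squares on $X_{\mathscr A}$ in a fresh batch. From $\mathscr A=\emptyset$, repeat the following until neither applies.
   - *The addition step.* Add a predictor that lowers RSS by more than $2c_d$.
   - *The deletion step.* Delete a predictor whose removal raises RSS by less than $c_d$.
4. Output $\mathscr A$ and $d$.

The regression step is iterative hard thresholding (see Jain, Tewari and Kar 2014). Step 3 is a forward–backward search of the type analyzed by Zhang (2011). Starting from one informative coordinate has been used in sparse phase retrieval by Wu and Rebeschini (2021).

## 3. Theoretical Properties

Fix a link satisfying Condition 1, and let $p\ge2$. Let $\mathscr M=\mathscr M(p,s,\kappa,b)$ consist of the models (1) with this link that satisfy two further conditions.

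**Condition 2.** $\Sigma$ has unit diagonal and condition number at most $\kappa<\infty$. Its eigenvalues therefore lie in $[1/\kappa,\kappa]$.

**Condition 3.** $|\mathscr T|\le s$, and $|\beta^j|\ge b>0$ for $j\in\mathscr T$.

Constants in this section depend only on the link, $\kappa$ and $k$, unless stated otherwise.

### 3.1. A lower bound for all stepwise procedures

**Theorem 3.1.** *Let $1\le k\le\infty$, and suppose that $\kappa>\kappa_{k-1}$ or $\kappa_{k-1}=1$. There are positive constants $c_0,C,s_0$ such that the following holds for $s_0\le s\le p$ and $b\le c_0s^{-1/2}$. For every stepwise procedure, some model in $\mathscr M$ satisfies*
$$\Pr(\text{the pool contains at least half of }\mathscr T)\le5\Big(\frac{s^3\cdot\mathrm{cost}}p\Big)^{1/2}\exp\Big(\frac{Cn}{s^k}\Big).\tag{6}$$
*For $k=\infty$, the exponential factor is 1. If $\kappa_{k-1}=1$, the model can be chosen with $\Sigma=I$.*

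The procedure is allowed to know the link. For fixed $\delta>0$, any cost up to $p^{1-\delta}/s^3$ thus forces $n\gtrsim s^k\log p$. In the models used in the proof, all pairwise correlations are $O(1/s)$.

### 3.2. Selection consistency and the optimal sample size

**Theorem 3.2.** *Let $k$ be finite and $\kappa<\kappa_k$. There are tuning constants and a constant $C$ for which HP with $w=1$ is a stepwise procedure of cost at most $C(s^2+b^{-2})\log p$. If*
$$n\ge C(s^k+b^{-2})\log p,\tag{7}$$
*then under every model in $\mathscr M$ it returns $\mathscr A=\mathscr T$ and $d=K$ with probability at least $1-1/p$.*

Let $n^*$ be the least $n$ for which some stepwise procedure of cost at most $p^{2/5}$ returns $\mathscr T$ with probability at least $1/2$ throughout $\mathscr M$. Put
$$k(\kappa)=\min\{k\ge1:\kappa<\kappa_k\},\qquad\min\emptyset=\infty.$$

**Theorem 3.3.** *Suppose that $\kappa$ is not one of the finitely many values $\kappa_k>1$. Let $b=cs^{-1/2}$ for a fixed, sufficiently small $c>0$. For all sufficiently large $s$ and all $p\ge s^6$,*
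$$n^*\asymp s^{k(\kappa)}\log p\quad\text{if }k(\kappa)<\infty,\qquad n^*=\infty\quad\text{otherwise}.$$
*The implied constants depend only on the link, $\kappa$ and $c$.*

Apart from the exceptional values, $\kappa<\kappa_\infty$ is therefore necessary and sufficient for uniformly consistent stepwise selection in this regime.

The next result shows that the dependence on $\kappa$ comes from correlations between predictors that are far apart in the scanning order.

**Theorem 3.4.** *Let $k$ be finite with $\kappa_k>1$, and let $\kappa<\infty$ be arbitrary. There are tuning constants, including $L$, and a constant $C$ such that the following holds for every integer $\ell\ge1$. HP with $w=L\ell$ has cost at most $Cw(s^2w^{k-1}+b^{-2})\log p$. Under (7), it returns $\mathscr T$ and $K$ with probability at least $1-1/p$ for every model in $\mathscr M$ satisfying*
$$|\Sigma_{ij}|\le1/(Ls)\quad\text{whenever }|i-j|>\ell.$$

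For example, if $\Sigma_{ij}=\rho^{|i-j|}$ with fixed $|\rho|<1$, a window of order $\log s$ achieves the exponent $k(1)$ of independent predictors whenever that exponent is finite.

Finally, the excess over $s\log p$ is caused by the stepwise restriction.

**Proposition 3.1.** *For every link satisfying Condition 1 and every $\kappa<\infty$, an unrestricted procedure returns $\mathscr T$ with probability at least $1-1/p$ throughout $\mathscr M$ once $n\ge C(s+b^{-2})\log p$.*

## 4. Implementation Issues

### 4.1. Choice of the tuning constants

First, $L\ge K$ is taken large enough for Lemma A.2. It bounds both the number of cut points and the length of $\mathbf v$. Next $\lambda$ and then $\epsilon$ are taken small. Finally,
$$\tau=c_1s^{-k/2},\qquad\tau'=c_2\min(s^{-1/2},b),\qquad c_d=\Lambda\tau'^2,$$
with $\Lambda$ large and then $c_1,c_2$ small. The algorithm uses the bounds $s,b,\kappa$. It depends on the link only through $k$ and these constants.

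### 4.2. Number of sweeps

Every estimate involves only $\mathbf y$, the current window and predictors that have already been pooled. Kept candidates can be listed one per sweep, and their indices then pooled. A thresholding iteration takes $O(s)$ sweeps, each finding the largest rounded coordinate not yet listed. An addition takes one sweep.

The register holds a bounded number of indices and one rounded number of size $O(1/\tau)$, so $M=O(\log p)$. The Appendix shows that, on the event of success, $O(sw^{k-1})$ candidates are kept and $O(\tau'^{-2})$ additions occur. This gives
$$R=O(s^2w^{k-1}+b^{-2}).$$
We stop with empty output if this number of sweeps is exceeded.

## 5. Examples

### 5.1. Coverage, single-index and polynomial links

Under the coverage condition, every order is 1. Hence $\kappa_1=\infty$ and $n^*\asymp s\log p$. If $K=1$, then $k(\kappa)$ is the generative exponent for every $\kappa$.

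If $Y=f(Z)+\varepsilon$, with $f$ a polynomial and $\varepsilon$ independent normal noise, then $\kappa_2=\infty$. The argument follows an idea of Chen and Meka (2020). A frame with all orders above 2 would give a positive definite quadratic form $Q$ in $Z_{V^\perp}$ with $E(Q\mid Y,Z_V)=EQ$. Dividing by the characteristic function of $\varepsilon$ gives $E\{Q\mid f(Z),Z_V\}=EQ$. By Condition 1, $f$ depends on $V^\perp$, so $\{|Z_V|\le1,\ |f(Z)|>t\}$ has positive probability for every $t$. For large $t$, this event forces $Q>EQ$, a contradiction.

For $Y=Z_1^2+\varepsilon$ and $Y=Z_1Z_2+\varepsilon$, symmetry gives $\kappa_1=1$. Thus $n^*\asymp s^2\log p$ for every $\kappa$.

### 5.2. A jump in the exponent

Let $Y$ be binary, $a>1$, and
$$\Pr(Y=1\mid Z)=\frac12+\frac{\cos Z_2-a\cos Z_1}{2+2a}.$$
The matrix $E\{Y(ZZ'-I)\}$ is a nonzero multiple of $\operatorname{diag}(a,-1)$. Since it is nonsingular, all orders given a line $V$ are at most 2.

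For $V=0$ and unit $u$, integration by parts shows that $E\{Y\mathrm{He}_i(u'Z)\}$ vanishes for odd $i$. For even $i\ge2$, it is a nonzero multiple of $u_2^i-au_1^i$. The order is therefore 4 on the two lines $u_2^2=au_1^2$ and 2 elsewhere. For a frame on these lines, $F=\sum ff'$ satisfies $F_{22}=aF_{11}$. Its condition number is at least $a$, with equality for equal weights. Hence $\kappa_1=1$, $\kappa_2=\kappa_3=a$ and $\kappa_4=\infty$, so
$$n^*\asymp s^2\log p\quad(1\le\kappa<a),\qquad n^*\asymp s^4\log p\quad(\kappa>a).$$

### 5.3. Complete breakdown

Let $f_1,f_2\in\mathbb R^2$ be unit vectors with $f_1'f_2=\rho\in(0,1)$. Put $U_i=f_i'Z$, and let $\varphi$ be the density of $(U_1,U_2)$. For small $c>0$, let $Y$ be binary with
$$\Pr(Y=1\mid Z)=\tfrac12+c\,U_1U_2\,1\{|U_1|,|U_2|\le1\}/\varphi(U_1,U_2).$$
Then $E\{(Y-\frac12)g(U)\}=c\int_{[-1,1]^2}u_1u_2\,g(u)\,du$. Given $V=0$, the directions $f_1,f_2$ have infinite order and all others have order 2. Lines $V$ are handled as in Section 5.2. Equal weights again give the best frame, so $\kappa_k=(1+\rho)/(1-\rho)$ for every $k\ge2$. Below this level, $n^*\asymp s^2\log p$. Above it, $n^*=\infty$.

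## 6. Discussion

Bounded eigenvalues are usually treated as a regularity condition that affects only constants. For stepwise selection in index models, their ratio can determine the power of $s$ in the sample size, and even whether selection is possible. No change of test statistic avoids this.

The results have several limits. They are minimax statements, and the difficult models align their coefficients with uninformative directions, so a particular model may be easier. The predictors are Gaussian and $K$ is fixed. Some constants come from compactness and are not explicit, and HP has not been evaluated numerically. The lower bound uses the fixed scanning order and does not cover arbitrary polynomial-time algorithms. We do not determine $n^*$ exactly at a critical value $\kappa_k>1$.

## Appendix

### A.1 PROOF OF PROPOSITION 2.1

Polynomials in $Z_V$ are dense in $L^2(Z_V)$, and rational half-lines determine finite signed measures. With the factorization of Wick products, this shows that for nonzero $u\perp V$,
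$$\operatorname{ord}(u\mid V)>k\iff T_h(u^{[i]},v_1,\dots,v_l)=0\ \text{ for all }h,\ 1\le i\le k,\ l\ge0,\ v_1,\dots,v_l\in V.\tag{8}$$
Here $u^{[i]}$ denotes $i$ copies of $u$. These are polynomial equations in $u$ and the entries of the projection on $V$. By Hilbert's basis theorem, finitely many of the equations for $k=\infty$ imply all of them. For some $k_0$, therefore, every order above $k_0$ is infinite, and $\kappa_k=\kappa_\infty$ for $k\ge k_0$. Monotonicity and $\kappa_0=1$ are immediate.

**Lemma A.1.** *Let $V_\nu\to V$, and let $\mu_\nu$ be finite measures on the unit sphere of $V_\nu^\perp$ with $\int uu'\,d\mu_\nu\to F$. Suppose that each form in (8) tends to zero uniformly over $u\in\operatorname{supp}\mu_\nu$ and $v_1,\dots,v_l$ in the unit ball of $V_\nu$. Then $F$ is a finite sum of matrices $ff'$ with $f\perp V$ and $\operatorname{ord}(f\mid V)>k$.*

*Proof.* The masses converge to $\operatorname{tr}F$, so a subsequence converges weakly to a measure $\mu$ with second moment $F$. Every point of $\operatorname{supp}\mu$ is a limit of points of $\operatorname{supp}\mu_\nu$, and so satisfies (8). Apply Carathéodory's theorem. ∎

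For attainment, normalize a minimizing sequence of frames to trace one. Apply the lemma to the measures $\sum_a|f_a|^2\delta_{f_a/|f_a|}$ along a subsequence on which the subspaces and second moments converge. ∎

### A.2 PROOF OF THEOREM 3.1

We may assume $p\ge2w(s+1)$, since otherwise (6) is trivial.

*The models.* Choose $V$ and a frame $f_1,\dots,f_N$ of $W=V^\perp$ attaining $\kappa_{k-1}$. Scale it so that $F=\sum f_af_a'$ has smallest eigenvalue 1 on $W$. Put $t=\lfloor(s-K)/N\rfloor$ and $m=Nt$. Let $A$ be the $m\times K$ matrix whose rows $a_i'$ consist of $t$ copies of each $f_a'/\sqrt t$. With $G\sim N(0,I_m)$ independent of $(Z,Y)$, and $F^+$ the pseudoinverse, set
$$\xi=AZ_W+(I-AF^+A')G.$$
Then $Z_W=F^+A'\xi$. The covariance of $\xi$ is $I+A(I-F^+)A'$. Its eigenvalues lie in $[1,\kappa_{k-1}]$, and its diagonal entries lie in $[1,1+C/s]$.

The $m$ *hidden* predictors are the standardized coordinates of $\xi$. The first $\dim V$ predictors are orthonormal coordinates of $Z_V$. All others are independent standard normal variables.

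The condition number of this design is at most $\kappa_{k-1}(1+C/s)$, and $\Sigma=I$ if $\kappa_{k-1}=1$. The hidden rows of $B$ have norm at least $|F^+a_i|\ge c_0s^{-1/2}$. For large $s$, the model thus belongs to $\mathscr M$ wherever the hidden predictors are placed, and they make up more than half of $\mathscr T$.

Among the multiples of $w$ in $(K,p]$, take $m$ consecutive blocks of $q\ge p/(2ws)$ positions each. Place hidden predictor $i$ at a uniform position $J_i$ of block $i$, independently over $i$. It suffices to bound the probability, averaged over these positions, that some $J_i$ is pooled.

*One hidden column.* Let $\omega$ comprise $\mathbf y$, the seed and all columns outside the blocks. Let $U_i\in\mathbb R^n$ be hidden column $i$, and let $\gamma=N(0,I_n)$. Each entry of $U_i$ has the form $\rho\,u'Z+(1-\rho^2)^{1/2}g$. Here $\rho^2\le C/s\le1/2$, $u$ is a unit vector of order at least $k$, and $g$ is standard normal and independent of $(Z,Y)$.

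Put $h_r=\mathrm{He}_r/\sqrt{r!}$. By Mehler's formula, the density of this entry given $(Y,Z_V)$, relative to $N(0,1)$, is
$$1+\sum_{r\ge k}\rho^rE[h_r(u'Z)\mid Y,Z_V]\,h_r(x).$$
Its expected squared $L^2$ norm is at most $1+2\rho^{2k}$. The observations are independent, so the density $\phi_i$ of $U_i$ given $\omega$ satisfies
$$E\int\phi_i^2\,d\gamma\le\Gamma:=\exp\{2n(C/s)^k\}.\tag{9}$$
For $k=\infty$, $\Gamma=1$. We shall not need the joint law of the $U_i$.

*Factorization.* A window contains at most one multiple of $w$. We can therefore cut a sweep into $m$ consecutive segments so that segment $i$ sees no block other than block $i$. The *transcript* records, for each sweep, the register at the end of each segment and the index pooled. There are at most $(2^{mM}p)^R\le e^{2sRM}$ transcripts.

Fix a transcript $\pi$, with pool $D$. Fix also $\omega$ and the columns $\mathbf x_D$. The indicator that $\pi$ occurs is a product $\prod_i\chi_i$, where $\chi_i\in\{0,1\}$ depends only on the columns of block $i$ outside $D$. Indeed, $\chi_i$ checks that in every sweep, segment $i$ maps its recorded initial register to its recorded final register, given the recorded history. The check that the pooled indices are correct involves only fixed quantities, and we absorb it in $\chi_1$.

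Consider the null law, under which all block columns are independent draws from $\gamma$, independent of $\omega$. Let $\mu_i$ be the null integral of $\chi_i$, and put $\mu_\pi=\prod_i\mu_i$. This is the null probability of $\pi$ given $(\omega,\mathbf x_D)$. In what follows, $E$ integrates $\omega$ and the $U_i$ under their true law, and the block columns in $D$ independently under $\gamma$. Thus
$$\sum_\pi E(\mu_\pi\mid\omega)=1.\tag{10}$$

Suppose that $\mu_\pi>0$. For $j\notin D$ in block $i$, let $\alpha_{ij}(x)$ be the integral of $\chi_i/\mu_i$ over the other columns, with $\mathbf x_j=x$. These are the marginal densities of $\chi_i/\mu_i$. Relative entropy with respect to a product measure is superadditive, so
$$\sum_j\int\alpha_{ij}\log\alpha_{ij}\,d\gamma\le\log(1/\mu_i).$$
Also $(1-x)_+^2\le2(x\log x-x+1)$ for $x\ge0$. By these facts and the concavity of $x\log(1/x)$,
$$\sum_\pi E\Big[\mu_\pi\sum_{i}\sum_{j\notin D}\int(1-\alpha_{ij})_+^2\,d\gamma\Big]\le2\sum_\pi(E\mu_\pi)\log\frac1{E\mu_\pi}\le4sRM.\tag{11}$$

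*Inserting the hidden columns.* Set $\alpha_{ij}=0$ for $j\in D$. If no $J_i$ lies in $D$, the columns $\mathbf x_D$ have their null law. Conditioning on the $U_i$ therefore gives
$$\Pr(\text{no }J_i\text{ is pooled})\ge\sum_\pi E\Big[\mu_\pi\prod_i\frac1q\sum_j\alpha_{ij}(U_i)\Big],$$
where terms with $\mu_\pi=0$ are dropped. The product is at least
$$1-\frac1q\sum_{i,j}\{1-\alpha_{ij}(U_i)\}_+,$$
in which each term involves only one hidden column.

By (10), the terms with $j\in D$ contribute a loss of at most $R/q$. For the others, write the expectation over $U_i$ as an integral against $\phi_i\,d\gamma$. Cauchy–Schwarz with (9)–(11) then yields
$$\Pr(\text{some }J_i\text{ is pooled})\le\frac Rq+\frac1q(qm\Gamma)^{1/2}(4sRM)^{1/2}\le2x+\sqrt{8x},$$
where $x=s^3wRM\,\Gamma/p$. This is at most $5\sqrt x$ when $x\le1$, and (6) is trivial otherwise. ∎

### A.3 PROOF OF THEOREMS 3.2 AND 3.4

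We first show that a useful candidate exists whenever a direction is missing.

**Lemma A.2.** *Under the hypotheses of either theorem, the following hold for all $L$ beyond a threshold depending only on the link, $\kappa$ and $k$.*

*(a) Let $V\subsetneq\mathscr S$, let $W$ be its orthogonal complement in $\mathscr S$, and put $r_j=P_We_j$. Let $\mathscr N\subset\mathscr T$ contain every $j\in\mathscr T$ with $r_j=0$, and suppose that $\sum_{\mathscr N}\|r_j\|^2\le1/L$. Then there are $h,l\le L$, $1\le i\le k$, indices $j_1,\dots,j_i\in\mathscr T\setminus\mathscr N$ in a common window, and unit vectors $v_1,\dots,v_l\in V$ with*
$$|T_h(r_{j_1},\dots,r_{j_i},v_1,\dots,v_l)|\ge L^{-1}\prod_a\|r_{j_a}\|.$$

*(b) For every unit $u\in\mathscr S$, there are $h,l\le L$ and unit $v_1,\dots,v_l\in\mathscr S$ with $|T_h(u,v_1,\dots,v_l)|\ge1/L$.*

*Proof.* Work in $\mathbb R^K$. If (b) failed for arbitrarily large $L$, a limit point $u$ would have $\operatorname{ord}(u\mid u^\perp)=\infty$ by (8). This contradicts Condition 1.

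Suppose that (a) fails along a sequence $L\to\infty$. Pass to a subsequence on which $V\to V_0$ and $W\to W_0$. Put $u_j=r_j/\|r_j\|$.

*The case of Theorem 3.2.* Let $F=\sum_{\mathscr T}r_jr_j'$. For unit $u\in W$, the vector $x=Bu$ is supported on $\mathscr T$. Regarding it as a vector on $\mathscr T$, we have $x'\Sigma_{\mathscr T}x=1$ and $u'Fu=x'\Sigma_{\mathscr T}^2x$. The eigenvalues of $F$ on $W$ thus lie between the extreme eigenvalues of $\Sigma$.

Apply Lemma A.1 along a further subsequence to $\sum_{\mathscr T\setminus\mathscr N}\|r_j\|^2\delta_{u_j}$. It gives a frame of $W_0$ with condition number at most $\kappa$ and all orders above $k$. This contradicts $\kappa<\kappa_k$.

*The case of Theorem 3.4.* Put $b_j=P_W\beta^j$. Then $Z_W=\sum_jb_jX_j$, and both $\sum|b_j|^2$ and $\sum\|r_j\|^2$ are at most $K\kappa$.

Cut $\{1,\dots,p\}$ into consecutive segments of length $\ell$. Delete every $L$th segment, choosing the offset so that the deleted indices have $\sum|b_j|^2\le K\kappa/L$. Each remaining run $I_c$ fits in a window, and distinct runs are more than $\ell$ apart.

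Call a subspace of $W_0$ *blind* if all its nonzero vectors have order above $k$ given $V_0$. Let
$$\mathcal U_c=\{0\}\cup\{u_j:j\in I_c\cap\mathscr T\setminus\mathscr N\}.$$
Consider any Hausdorff limit $\mathcal U$ of such sets. Because (a) fails, $T_h(u_1,\dots,u_i,v_1,\dots,v_l)=0$ for all $1\le i\le k$, $u_a\in\mathcal U$ and $v_a\in V_0$. By multilinearity, the span of $\mathcal U$ is blind. Compactness in the Hausdorff metric now shows that each $\mathcal U_c$ lies within $o(1)$ of a blind subspace, uniformly in $c$. Let $\Pi_c$ project on that subspace.

Let $G_c=\sum_{I_c}b_jX_j$, and let $G_0$ be the same sum over the deleted indices. Put
$$C_c=EG_cG_c',\qquad D_c=EG_cZ_W'=\sum_{j\in I_c}b_jr_j'.$$
In operator norm,
$$\sum_c\|C_c-D_c\|\le\frac{(\sum_j|b_j|)^2}{Ls}+\sum_j|b_j|\,|EX_jG_0|\le\frac{K\kappa}L+(K\kappa^2E|G_0|^2)^{1/2}\to0.$$
Cauchy–Schwarz also gives $\sum_cD_c\to P_{W_0}$ and $\sum_c\|D_c(I-\Pi_c)\|\to0$. Since $C_c$ is symmetric, it follows that $\sum_c\Pi_cC_c\Pi_c\to P_{W_0}$. Each summand is positive semidefinite and supported on a blind subspace. Lemma A.1 then gives $\kappa_k=1$, a contradiction. ∎

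Fix such an $L\ge K$. Below, $c$ and $C$ depend on the link, $\kappa,k,L$. They do not depend on $\lambda,\epsilon,\Lambda$ unless this is indicated.

*Accuracy of the estimates.* Suppose that $EQ^2\le C$. Clipping changes $EQ$ by at most $\tau EQ^2$. By Bernstein's inequality, the clipped mean over a batch of size at least $x/\tau^2$ is within $C\tau$ of $EQ$, except with probability $2e^{-x}$.

Given the earlier batches, each batch estimates polynomially many fixed expectations. Taking $x$ to be a large multiple of $\log p$, we may assume that all these bounds hold, at a cost of probability $1/(2p)$. Inner products then have error at most $C\tau\|a\|\|a'\|$. For arguments of bounded norm,
$$|\hat T_h-T_h|\le C\tau,\qquad\{E(\hat\Psi_h-\Psi_h)^4\}^{1/4}\le C\tau,\tag{12}$$
where the expectation is over a new observation. The same holds with $\tau'$ in Step 3.

Call the list *$\delta$-good* if each $\hat v_l$ is within $\delta$ of $\mathscr S$ and its Gram matrix is entrywise within $\delta$ of the identity.

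**Lemma A.3.** *For any fixed $\delta_0>0$, the constants can be chosen so that Step 2 returns a $\delta_0$-good list of length $K$ and keeps $O(sw^{k-1})$ candidates.*

*Proof.* Suppose that the current list is $\delta$-good, with $\delta$ small. All $\|\tilde e_j\|$ are then bounded.

*Regression.* Let $\theta\in\mathscr S$ be the coefficient (5) of a candidate's response, and put $m=\lceil(1+\kappa^4)s\rceil$. While the iterates are bounded, the vector before thresholding is
$$z=\theta^t+\kappa^{-1}\Sigma(\theta-\theta^t)+\zeta,\qquad\max_j|\zeta_j|\le C\tau.$$
Let $I$ be the union of $\mathscr T$ and the retained indices. Then
$$|z_I-\theta|\le(1-\kappa^{-2})|\theta^t-\theta|+C\tau\sqrt s.$$
At most $s$ entries of $z_I$ are discarded. Each is no larger in magnitude than any retained entry outside $\mathscr T$. If anything is discarded, there are at least $m-s$ such entries, and they are also entries of $z_I-\theta$. Hence $|\theta^{t+1}-z_I|\le\kappa^{-2}|z_I-\theta|$, and
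$$|\theta^{t+1}-\theta|\le(1-\kappa^{-4})|\theta^t-\theta|+C\tau\sqrt s.$$
For small $c_1$, the iterates stay bounded and
$$\|\hat\theta-\theta\|\le\epsilon(\|\theta\|+\sigma).\tag{13}$$

*Accepted directions are accurate.* Put $\varrho=\|\hat\theta\|+\sigma$, and take $\tau\le\epsilon\le1/2$. By (13), the distance from $\hat\theta^\perp$ to $\mathscr S$ is at most $C(\delta+\epsilon)\varrho$. The same bound holds for each $|\langle\hat\theta^\perp,\hat v_l\rangle|$. Acceptance implies $\|\hat\theta^\perp\|\ge\lambda\varrho/\kappa$. The extended list is therefore $C(\delta+\epsilon)/\lambda$-good.

Given $\lambda$, a small enough $\epsilon$ makes every list of length at most $K+1$ as good as we wish. Since $\dim\mathscr S=K$, length $K+1$ is then impossible.

*Some direction is accepted if $d<K$.* Put $v_l=P\hat v_l$ and $V=\operatorname{span}(v_1,\dots,v_d)$, and define $W$ and $r_j$ as in Lemma A.2. Each $\hat v_l$ is orthogonal to $W$, so $P_W\tilde e_j=r_j$.

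The operator $a\mapsto P_Va-\sum_l\langle a,\hat v_l\rangle v_l$ has rank at most $K$ and norm at most $C\delta$. Moreover,
$$\sum_{j=1}^p\langle e_j,a\rangle^2\le\kappa\|a\|^2\quad\text{for all }a.\tag{14}$$
Consequently $\sum_{\mathscr T}\|P_V\tilde e_j\|^2\le C(\delta^2+s\tau^2)$.

For a small constant $\eta$, let $\mathscr N$ consist of the $j\in\mathscr T$ with $\|r_j\|^2\le1/(2Ls)$ or $\|P_V\tilde e_j\|>\eta\|r_j\|$. If $\delta$ and $c_1$ are small relative to $\eta$, then $\sum_{\mathscr N}\|r_j\|^2\le1/L$.

Apply Lemma A.2(a), and expand its unit vectors in the nearly orthonormal basis $(v_l)$. By (4), some candidate satisfies
$$|T_h(r_{j_1},\dots,r_{j_i},\mathbf v)|\ge c\,\Omega,\qquad\Omega=\prod_{a\le i}\|r_{j_a}\|\ge(2Ls)^{-i/2}.$$
Replacing any of the $r_{j_a}$ by $\tilde e_{j_a}$ changes this form by at most $C\eta\Omega$. Fix $\eta$ so that $C\eta\le c/2$. The candidate is then kept, provided $\lambda$ and $c_1$ are small.

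By (5), its coefficient satisfies $|\langle\theta,r_{j_i}\rangle|\ge c\Omega/2$. Put $\Omega'=\Omega/\|r_{j_i}\|$, so that $\Omega'\ge c\sigma$. Then $\|P_W\theta\|\ge c\Omega'$, while $\|\theta\|\le C\Omega'$ by (4). Thus
$$\|P_W\theta\|\ge c(\|\theta\|+\sigma).$$
Since $P_W\hat\theta^\perp=P_W\hat\theta$, (13) shows that the candidate passes the acceptance test for small $\lambda$ and $\epsilon$. The required bound on $\lambda$ does not depend on $\epsilon$, so the order of choice in Section 4.1 is valid.

*The number of candidates.* For small $c_1$, a kept candidate has $|T_h|\ge\lambda s^{-i/2}/2$. By (4), one of its indices satisfies $\|P\tilde e_j\|\ge c_\lambda s^{-1/2}$. Now
$$\|P\tilde e_j\|\le\|Pe_j\|+C\sum_l|\langle e_j,\hat v_l\rangle|+C\tau.$$
By (14), there are $O(s)$ such indices. The remaining indices lie in the same window. ∎

**Lemma A.4.** *Given a $\delta_0$-good list of length $K$, with $\delta_0$ small, Step 3 returns $\mathscr T$ after $O(\tau'^{-2})$ moves. This holds except with probability $1/(2p)$, provided (12) holds with $\tau'$ and the batch size $n_0$ is at least a large multiple of $\tau'^{-2}\log p$.*

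*Proof.* Write $\tau$ for $\tau'$, and condition on the earlier batches. Each probabilistic bound below fails with probability at most $p^{-A}$, where $A$ can be made as large as needed by increasing $n_0$.

Let the columns of $\Theta$ be the coefficients (5) of the responses $\Psi_h(\mathbf v)$. Its rows $\Theta_j$ vanish outside $\mathscr T$, and their entries are $T_h(\mathbf v,B\beta^j)$. Lemma A.2(b), expanded in the basis $(P\hat v_l)$, gives
$$|\Theta_j|\ge cb\qquad(j\in\mathscr T).\tag{15}$$

*The oracle fit.* For one clipped response $\bar\Psi$ with coefficient $\theta$, put $\xi=\bar\Psi-X_\theta$. Clipping changes $\hat\Psi$ by at most $\tau(E\hat\Psi^4)^{1/2}$ in $L^2$. Hence $|EX_a\xi|\le C\tau$ whenever $\|a\|\le1$. For $r\ge2$,
$$E|X_a\bar\Psi|^r\le\tau^{2-r}E(|X_a|^r\hat\Psi^2)\le C\,r!\,(C/\tau)^{r-2}.$$
Write $\hat E$ for the batch average. Bernstein's inequality gives, for each fixed $a$ with $\|a\|\le1$,
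$$|\hat EX_a\xi|\le C\tau,\qquad\hat E\xi^2+\hat E\bar\Psi^2\le C.\tag{16}$$

Fix $j$, and let $J=\mathscr T\setminus\{j\}$. Let $Q_J$ project $\mathbb R^{n_0}$ on the orthogonal complement of the columns in $J$. We claim that
$$|\mathbf x_j'Q_J\boldsymbol\xi|/n_0\le C\tau.\tag{17}$$

We may replace $X_j$ by its population residual $\tilde X_j$ on $X_J$. The variable $\xi$ is a function of $Y$ and the $X_a$ with $a\in D=\mathscr S+\operatorname{span}(\hat v_l)$. Split $\operatorname{span}(e_i:i\in J)$ into the projection $D_J$ of $D$ and its orthogonal complement $N$. Then $\dim D_J\le2K$, and $X_N$ is independent of $(\tilde X_j,X_{D_J},\xi)$.

Let $\mathbf u$ and $\mathbf u_*$ be the sample residuals of $\tilde X_j$ and $\xi$ on $X_{D_J}$. The sample Gram matrix of an orthonormal basis of $D_J$ is close to the identity. So (16) gives
$$|\mathbf u'\mathbf u_*|\le Cn_0\tau,\qquad|\mathbf u|\,|\mathbf u_*|\le Cn_0.$$

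Condition on the observations of $(\tilde X_j,X_{D_J},\xi)$. The residual columns of $X_N$ span a uniformly random subspace of the residual space, whose dimension is $n'=n_0-\dim D_J$. Let $\Pi$ project on this subspace. Concentration on the sphere and polarization give
$$\Big|\mathbf u'\Pi\mathbf u_*-\frac{\dim N}{n'}\mathbf u'\mathbf u_*\Big|\le C\tau|\mathbf u|\,|\mathbf u_*|.$$
Since $\mathbf x_j'Q_J\boldsymbol\xi=\mathbf u'(I-\Pi)\mathbf u_*$, this proves (17).

*The search.* Take $\Lambda\ge1$. Each move lowers $\mathrm{RSS}(\mathscr A)+\frac32c_d|\mathscr A|$ by more than $c_d/2$, and $\mathrm{RSS}(\emptyset)\le C$. The number of moves and $|\mathscr A|$ are therefore at most $C\tau^{-2}$.

The standard singular value bound for Gaussian matrices, with a union bound, shows that every sample Gram matrix of at most $C\tau^{-2}+s+1$ predictors has eigenvalues in $[1/(2\kappa),2\kappa]$.

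Let $\Theta^*$ and $\hat\Theta$ be the least squares fits on $\mathscr T$ and on the final $\mathscr A$. Let $g_j^*$ and $g_j$ be the averages of $X_j$ times their residual vectors. By (17) and the partial regression formula, there is a constant $C_0$ with
$$|g_j^*|\le C_0\tau\quad(j\notin\mathscr T),\qquad|\Theta_j^*-\Theta_j|\le C_0\tau\quad(j\in\mathscr T).$$
Because no further move is possible,
$$|\hat\Theta_j|^2\ge c_d/(2\kappa)\quad(j\in\mathscr A),\qquad|g_j|^2\le4\kappa c_d\quad(j\notin\mathscr A).$$

Put $\Delta=\hat\Theta-\Theta^*$, $f=|\mathscr A\setminus\mathscr T|$ and $m=|\mathscr T\setminus\mathscr A|$. We have $\hat\Sigma\Delta=g^*-g$, where $g^*$ vanishes on $\mathscr T$ and $g$ vanishes on $\mathscr A$. Taking the inner product with $\Delta$ gives, in Frobenius norm,
$$|\Delta|\le2\kappa\big(C_0\tau\sqrt f+\sqrt{4\kappa c_dm}\big).$$
Bounding $|\Delta|$ below by its rows in the two set differences and using (15), we obtain
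$$\frac{fc_d}{2\kappa}+m(cb-C_0\tau)^2\le8\kappa^2(C_0^2\tau^2f+4\kappa c_dm).$$
Choose $\Lambda>16\kappa^3C_0^2$ and then $c_2$ small. The inequality forces $f=m=0$. ∎

Lemmas A.3 and A.4 prove correctness under (7). The cost bounds follow from Section 4.2. ∎

### A.4 PROOF OF THEOREM 3.3

Let $k=k(\kappa)$. By Proposition 2.1 and the restriction on $\kappa$, either $\kappa>\kappa_{k-1}$ or $\kappa=\kappa_{k-1}=1$. Theorem 3.1 therefore bounds the worst-case success probability by $5p^{-1/20}\exp(Cn/s^k)$. This gives the lower bound, and it gives $n^*=\infty$ when $k=\infty$.

For finite $k$, Theorem 3.2 gives the upper bound, since its cost is $O(p^{1/3}\log p)$, which is below $p^{2/5}$ for large $p$. ∎

### A.5 PROOF OF PROPOSITION 3.1

Lemma A.2(b) uses only Condition 1, so Lemma A.4 holds for every $\kappa$. It remains to find a good list from $O(s\log p)$ observations.

Regard $T_h$ with $m$ arguments as a tensor $T_{h,m}$, for $h\le L$ and $1\le m\le L+1$. For a list $a=(a_1,\dots,a_K)$, define
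$$\Phi(a)=\sum_{h,m}\ \sum_{l_1,\dots,l_m}T_h(a_{l_1},\dots,a_{l_m})^2.$$
Suppose that the Gram matrix of $a$ is $I+O(\delta)$, and let $P_a$ project on its span. In Hilbert–Schmidt norm,
$$\Phi(a)=\sum_{h,m}\|P_a^{\otimes m}T_{h,m}\|^2+O(\delta)\le\sum_{h,m}\|T_{h,m}\|^2-L^{-2}\|(I-P_a)P\|^2+O(\delta).$$
The inequality follows by projecting only the first argument and applying Lemma A.2(b).

For fixed $\delta$, the $s$-sparse vectors with $|a|\le\sqrt\kappa$ have a $\delta$-net of size $e^{O(s\log p)}$. Clipped means with $\tau=\delta$ and $O(s\log p)$ observations estimate $\Phi$ and the Gram matrix to within $O(\delta)$, simultaneously for all lists from this net.

Maximize the estimate of $\Phi$ over lists whose estimated Gram matrix is within $C\delta$ of $I$. An approximation to the columns of $B$ is feasible and has $\Phi=\sum\|T_{h,m}\|^2+O(\delta)$. The maximizer is therefore $O(\sqrt\delta)$-good. Take $\delta$ small and apply Lemma A.4. ∎
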